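# VETO TO CERTIFY: COVERAGE-FREE OFF-POLICY CERTIFICATES UNDER VETO-POLICY REALIZABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Off-policy evaluation should tell us how a new policy will perform before it is deployed. Without Bellman completeness, however, value-based intervals either rely on a known coverage bound or can be uninformative even when coverage holds. We show that occasional vetoes remove this dilemma. From iid trajectories of an unknown Markov logger, we learn a rule that can reject the target's action and let the logger act for one step. We also estimate the value of the resulting policy to accuracy $\varepsilon$. Accuracy requires a function class that uniformly approximates the action values of such veto policies. It requires no coverage, linearity or closure under backups.

Coverage determines only how often the rule fires. With $O(CV^2H^5\log(MH/\delta)/(\beta\varepsilon^2))$ trajectories, a target whose occupancy ratios are at most $C$ is vetoed in at most a $\beta$ fraction of episodes. Here $H$ is the horizon, $V$ bounds values, $M$ is the class size and $\delta$ is the failure probability. Conversely, every such method needs $\Omega(\min\{C/(\beta\varepsilon^2),2^{H/2}\})$ trajectories, even when two features realize all policies. Thus certifying the unmodified target without a coverage promise takes exponentially many trajectories. Allowing a permanent takeover by the logger does not help.

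## 1 INTRODUCTION

A decision to replace a logging policy by a target policy needs an error bar that can be trusted. Anonymous (2026) evaluates a target from complete trajectories when the values of *replacement policies* are linear. That error bar depends on a supplied bound $C_e$ on the target-to-logger occupancy ratios. These ratios describe where the target would go, which is unknown before deployment. Other intervals are valid without such a bound (Jiang & Huang, 2020; Li & Jiang, 2026), but they are guaranteed to be short only under further structure. We ask whether policy-value realizability can support a certificate that is valid regardless of coverage and informative whenever coverage holds.

For the target itself, the answer is no. Two environments can produce nearly indistinguishable logs although the target is well covered in one and walks into an unseen trap in the other. Both can satisfy all-policy realizability with the same two features. An honest interval must allow for the trap.

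Replacement policies suggest a way forward. In Anonymous (2026) they interpret the means of regression labels and are never run. We reverse the replacement and deploy it. The target proposes an action, and a learned rule may veto the proposal and ask the logger instead. In the environment with a trap, the rule can interrupt the approach. In the covered environment, the same rule rarely fires. The learner can then certify a value without deciding which environment it faces.

The difficulty is finding what to veto, since a general function class offers neither density estimates nor useful pointwise confidence intervals. We reweight the logs forward in time so that they match the deployed policy on every candidate value function. When bounded weights cannot achieve this, the mismatch itself identifies a set of pairs that is rare in the logs. Vetoing that set lets the weight bound grow additively across stages.

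We prove three results.

**1) Certification without coverage.** If the supplied class approximates veto-policy values, we certify the value of a veto policy in any finite MDP, for any Markov target and logger. Vetoes are rare when the target is covered (Theorem 3.1). The guarantee also permits selection among many targets (Corollary 3.3).

**2) Deployment and computation.** Under all-policy realizability, a learned fallback makes the logger unnecessary at deployment (Corollary 3.4). For norm-bounded linear values, a variant runs in polynomial time with a dimension-free sample count (Proposition 3.5).

**3) Necessity.** Certification with veto probability $\beta$ costs a factor $1/\beta$ more than estimation under promised coverage, up to horizon and entropy factors, until the count becomes exponential in $H$ (Proposition 5.1). Control must also return to the target, since permanent takeovers remain exponentially hard to certify (Proposition 5.2).

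## 2 FROM REWEIGHTED LOGS TO VETO POLICIES

**Model and observations.** The MDP has finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, initial state $s_1$ and rewards in $[0,1]$. Policies are stochastic and Markov unless stated otherwise. We write $q_h^\pi$, $v_h^\pi$ and $J(\pi)$ for action values, state values and return, and $\nu_h^\pi$ for the law of $(S_h,A_h)$. A known $V\ge1$ bounds all action values; $V=H$ always works. Set $f(s,\pi_h)=\sum_a\pi_h(a\mid s)f(s,a)$ and $x_+=\max\{x,0\}$.

The data are iid trajectories of an unknown logger $b$, and $\mu_h=\nu_h^b$. The target $e$ is known and independent of the data. The symbol $\mathbb E_b$ averages over a fresh logged trajectory with all learned functions held fixed.

### 2.1 Turning logged rewards into another policy's value

Take a policy $\pi$ and nonnegative weight functions $w_h(s,a)$, with $w_0\equiv1$. Define

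$$\mathsf{In}_h(f)=\mathbb E_b[w_{h-1}(S_{h-1},A_{h-1})f(S_h,\pi_h)],\qquad \mathsf{Out}_h(f)=\mathbb E_b[(w_hf)(S_h,A_h)].$$

Put $W_h=\mathbb E_b[w_h(S_h,A_h)R_h]$. The Bellman equation gives

$$\mathsf{In}_1(q_1^\pi)=J(\pi),\qquad \mathsf{Out}_h(q_h^\pi)=W_h+\mathsf{In}_{h+1}(q_{h+1}^\pi),\tag{1}$$

where the last term is zero at $h=H$. If $\mathsf{In}_h$ and $\mathsf{Out}_h$ agree on a class containing $q_h^\pi$ at every stage, then $J(\pi)=\sum_hW_h$. This is the usual weight-learning identity (Uehara et al., 2020).

For $\pi=e$, weights chosen to match one stage may force much larger weights at the next. Target coverage does not prevent this, because learned weights need not equal the true ratios. For $\pi=b$, the conditional mean of the incoming weight always matches, and it obeys the same bound. We therefore learn the policy together with the weights.

### 2.2 The policy class induced by vetoes

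For an array $\lambda_h(s,a)\in[0,1]$, the *veto policy* $\pi^\lambda$ draws $a\sim e_h(\cdot\mid s)$. With probability $\lambda_h(s,a)$, it discards $a$ and draws from the logger:

$$\pi_h^\lambda(a'\mid s)=\sum_ae_h(a\mid s)\big[(1-\lambda_h(s,a))\mathbf 1\{a'=a\}+\lambda_h(s,a)b_h(a'\mid s)\big].$$

The target proposes again at the next stage. Deployment needs one logger action per veto and no logger probabilities.

Fix a veto budget $\alpha\in(0,1]$ and weight caps $K_h=1+h/\alpha$. A function $g$ on stage-$h$ pairs and a threshold $\tau\ge0$ determine a veto rule and a weight:

$$\lambda=\mathbf 1\{g>\tau\},\qquad \omega=K_h\mathbf 1\{g>0\}.\tag{2}$$

For a logged pair $(S,A)$ with incoming weight $u$, set

$$\begin{aligned}X(f)&=u\sum_ae_h(a\mid S)\big[(1-\lambda(S,a))f(S,a)+\lambda(S,a)f(S,A)\big],\\ Y(f)&=\omega(S,A)f(S,A),\qquad Z=\lambda(S,A)/\alpha-u.\end{aligned}\tag{3}$$

Here $X$ and $Y$ are one-sample versions of $\mathsf{In}$ and $\mathsf{Out}$, while $Z$ measures overspending of the veto budget.

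**Lemma 2.1 (Veto inequality).** *For every $g$, every $\tau\ge0$, every pair $(S,A)$ and every $u\in[0,K_{h-1}]$,*

$$X(g)-Y(g)+\tau Z\le0.$$

*Proof.* Let $G=g(S,A)_+$. An accepted action has $g$-value at most $\tau$, and the substituted action has $g$-value at most $G$. Hence $X(g)\le u(\tau+G)$. Also $Y(g)=K_hG$ and $\tau\lambda(S,A)\le G$. The expression is therefore at most $(u+1/\alpha-K_h)G\le0$. □

The learner receives nonempty classes $\mathcal F_h$, each containing at most $M$ functions from stage-$h$ pairs to $[0,V]$. Define

$$\operatorname{err}(\pi)=\sum_{h=1}^H\ \min_{f\in\operatorname{conv}\mathcal F_h}\|q_h^\pi-f\|_\infty.$$

**Assumption 1 (Veto-policy realizability).** Every veto policy satisfies $\operatorname{err}(\pi^\lambda)\le\eta$.

An infinite realizing class enters through a sup-norm net of radius $\eta/H$. For linear values in dimension $d$, with feature and parameter norms at most $L_\phi$ and $L_\theta$, this gives $\log M\le d\log(1+2HL_\phi L_\theta/\eta)$.

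Assumption 1 thus follows from all-policy realizability by a class with finite nets. It also follows from the support condition of Anonymous (2026, Corollary 3.3). For a deterministic target, every veto policy is a replacement policy, so that paper's main representation assumption suffices too.

We make no coverage assumption. To describe the frequency of vetoes, let

$$U_e(C)=\mathbb P_e\big\{\nu_h^e(S_h,A_h)>C\mu_h(S_h,A_h)\text{ for some }h\big\}.$$

This vanishes when $C$ is at least the largest occupancy ratio $C_e$.

## 3 ESTIMATOR AND GUARANTEE

Algorithm 1 uses multiplicative updates to track violated constraints and answers each violation with Equation (2). Table 1 summarizes the resulting counts.

Table 1: **Estimation and certification for a target with $C_e\le C$.**

| Result | Policy evaluated | Values represented | Validity needs coverage | Count, up to logs |
|---|---|---|---|---|
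| Anonymous (2026) | Target | Replacements, linear | Yes | $CH^6d/\varepsilon^2$ |
| Corollary 3.2 | Target with vetoes | Veto policies, any class | No | $CV^2H^5\log M/(\beta\varepsilon^2)$ |
| Proposition 5.1 | Any policy within $\beta$ of the target | All policies, $d=2$ | No | $\gtrsim\min\{C/(\beta\varepsilon^2),2^{H/2}\}$ |

Split $N=(H+1)n$ trajectories into blocks $D_0,\dots,D_H$ of size $n$. Choose a relative accuracy $\gamma\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. Set

$$\mathcal T_h=\{f/V:f\in\mathcal F_h\}\cup\{1\},\qquad \kappa=\frac{\gamma}{40HK_H},\qquad \Lambda=\log\frac{2H(2M+3)^2}{\delta}.$$

**Algorithm 1: forward balancing with vetoes**

1. Set $w_0\equiv1$.
2. For $h=1,\dots,H$:
   - Initialize $\tau=1$ and $a_f^+=a_f^-=1$ for every $f\in\mathcal T_h$.
   - For trajectories $j=1,\dots,n$ of $D_h$:
     - Set $g_j=\sum_{f\in\mathcal T_h}(a_f^+-a_f^-)f$. Form $\lambda_j,\omega_j$ from $(g_j,\tau)$ by (2).
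     - Evaluate (3) at $(S_h^j,A_h^j)$ with $u=w_{h-1}(S_{h-1}^j,A_{h-1}^j)$.
     - Update $a_f^\pm\leftarrow a_f^\pm[1\pm\kappa(X(f)-Y(f))]$ and $\tau\leftarrow\tau(1+\kappa Z)$.
   - Set $\widehat\lambda_h=n^{-1}\sum_j\lambda_j$ and $w_h=n^{-1}\sum_j\omega_j$.
3. Return $\widehat\pi=\pi^{\widehat\lambda}$ and the average $\widehat J$ of $\sum_hw_h(S_h,A_h)R_h$ over $D_0$.

Let $p_{\rm veto}$ be the probability that a deployed episode of $\widehat\pi$ contains any veto.

**Theorem 3.1 (Certification without coverage).** *Suppose $\zeta:=480H^3\Lambda/(\alpha\gamma n)\le1$. For every MDP, logger, target and classes as in Section 2, the following hold together with probability at least $1-\delta$:*

$$|\widehat J-J(\widehat\pi)|\le\frac\gamma2\min\{\widehat J,J(\widehat\pi)\}+V\zeta+8\operatorname{err}(\widehat\pi),\tag{4}$$

$$\mathbb E_{\mu_h}\widehat\lambda_h\le2\alpha\quad\text{for all }h,\qquad p_{\rm veto}\le2CH\alpha+U_e(C)\quad\text{for all }C\ge1.\tag{5}$$

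Only the output policy's approximation error appears, and no coverage factor multiplies it. Under Assumption 1, Equation (4) gives a computable interval. Its relative form is useful for rare failures. If the return indicates a failure, then $V=\gamma=1$ bounds the failure probability by $\frac32\widehat J+\zeta+8\eta$, with $\zeta$ of order $1/n$.

**Corollary 3.2 (Explicit sample count).** *Let $0<\varepsilon\le V$, and let Assumption 1 hold with $\eta\le\varepsilon/32$. For any $C\ge1$ and $\beta\in(0,1]$, take*

$$\alpha=\frac{\beta}{2CH},\qquad\gamma=\frac\varepsilon V,\qquad n=\left\lceil\frac{3840\,CV^2H^4\Lambda}{\beta\varepsilon^2}\right\rceil.$$

*With probability at least $1-\delta$,*

$$|\widehat J-J(\widehat\pi)|\le\varepsilon,\qquad p_{\rm veto}\le\beta+U_e(C),\qquad|J(\widehat\pi)-J(e)|\le Vp_{\rm veto}.$$

The number $C$ is a tuning choice. Underestimating $C_e$ can cause more vetoes, but it cannot invalidate the interval.

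**Corollary 3.3 (Choosing whether to switch).** *Let $\mathcal E$ be a fixed finite set of targets, each satisfying the assumption of Corollary 3.2. Use that count with $\delta/(|\mathcal E|+1)$ in place of $\delta$. One can select either the logger or a vetoed member of $\mathcal E$ such that, with probability at least $1-\delta$, its value is known within $\varepsilon$ and is at least*

$$\max\Big\{J(b),\ \max_{e\in\mathcal E}\big[J(e)-V(\beta+U_e(C))\big]\Big\}-2\varepsilon.$$

**Corollary 3.4 (Deployment without the logger).** *In $X(f)$, replace the logged action $A$ by $a_j(S)\in\arg\min_ag_j(S,a)$. At each deployed stage, draw $j$ uniformly, veto according to $\lambda_j$, and substitute $a_j(s)$. Theorem 3.1 holds for this policy, even if the logger is history dependent. Corollary 3.2 holds if $\operatorname{err}(\pi)\le\varepsilon/32$ for all Markov policies.*

Algorithm 1 takes time linear in $M$, which is exponential in the dimension for a net. Linear classes admit a cheaper update.

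**Proposition 3.5 (Polynomial time for linear values).** *Suppose every veto policy has $q_h^\pi=\phi_h^\top\theta_h^\pi$ in known $d$-dimensional features, with $\|\phi_h\|_2\le1$ and $\|\theta_h^\pi\|_2\le B$ for some $B\ge1$. Let $0<\varepsilon\le1$ and*

$$n\ge1600H^4B^2\log(4H/\delta)/(\alpha\varepsilon)^2.$$

*An additive version of Algorithm 1 satisfies $|\widehat J-J(\widehat\pi)|\le\varepsilon$ and (5) with probability at least $1-\delta$. It uses $O(Hn(n+|\mathcal A|)d)$ arithmetic operations.*

## 4 WHY NO COVERAGE IS NEEDED

The proof has three steps. Details are in Sections A and B.

**Every constraint can be answered.** The multipliers combine the balance constraints into one function $g_j$ and put a price $\tau$ on vetoes. By Lemma 2.1, their sum never increases, whatever the data. A persistently violated constraint would make its multiplier grow exponentially. Hence the averaged weights and veto rule nearly satisfy all constraints. Each $\lambda_j$ and $\omega_j$ is fixed before its trajectory is read, so their complexity does not enter the sample count.

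**Balance determines the value.** The function $q_h^{\widehat\pi}$ depends on vetoes that are learned after stage $h$. This causes no circularity, because stage $h$ is balanced on the whole class. Once all stages are finished, we apply Equation (1) to the actual values of the output policy. No backup of a fitted function needs to be represented.

**Coverage only limits vetoes.** Until the first veto, deployment follows the target. A rule with small mean under the logger also has small mean under any covered occupancy. After a veto, the policy may visit pairs that neither $b$ nor $e$ visits often. The value certificate is unaffected, since its proof never compares occupancies.

## 5 WHAT A CERTIFICATE REQUIRES

For the lower bounds, consider two-action MDPs with a known uniform logger and a deterministic target. Known features of dimension two and norm at most $\sqrt2$ realize the action values of every Markov policy, with parameter norm at most two. Call these instances *realizable*.

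A *certifier* reads $N$ trajectories, with $N$ independent of the number of states. It returns a policy $\widehat\pi$, possibly history dependent, and a number $L$. It is *valid* if $\mathbb P\{L\le J(\widehat\pi)\}\ge0.9$ on every realizable instance. Below, $c>0$ is a universal constant and $\mathbb P_\pi$ is the law of a trajectory.

### 5.1 Fewer vetoes require more data

**Proposition 5.1 (The price of certification).** *Let $H\ge3$, $C\ge4$, $0\le\beta\le1/4$ and $0<\varepsilon\le1/40$. Suppose that, on every realizable instance with $C_e\le C$, a valid certifier satisfies*

$$L\ge J(\widehat\pi)-\varepsilon\qquad\text{and}\qquad\operatorname{TV}(\mathbb P_{\widehat\pi},\mathbb P_e)\le\beta$$

*with probability at least $0.9$. Then $N\ge c\min\{C/(\beta\varepsilon^2),2^{H/2}\}$. This holds even when returns lie in $[0,1]$.*

For a veto policy, the total variation distance is at most $p_{\rm veto}$. Corollary 3.2 therefore has the optimal joint dependence on $C$, $\beta$ and $\varepsilon$, up to horizon and logarithmic factors, whenever $C/(\beta\varepsilon^2)\le2^{H/2}$.

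At $\beta=0$ the bound is exponential. Thus no coverage-free interval for the target itself can be short on all instances with $C_e\le4$ using polynomially many trajectories.

### 5.2 Control must return to the target

A *takeover policy* follows $e$ until a possibly randomized stopping time and follows $b$ from then on. It decides whether to stop before drawing the current action.

**Proposition 5.2 (Permanent takeover is insufficient).** *Let $H\ge4$. Suppose a valid certifier always returns a takeover policy. Suppose also that $\mathbb P\{L\ge J(e)-1/8\}\ge0.9$ on every realizable instance with $C_e\le4$. Then $N\ge c\,2^{H/2}$.*

Both constructions place a corridor before a combination lock. The target preserves a hidden bit along the corridor, while the logger almost surely erases it. The logs therefore cannot reveal how often the target enters the lock. Section C gives the proofs.

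## 6 RELATED WORK AND DISCUSSION

**Policy-value realizability.** Tkachuk et al. (2026), Anonymous (2026) and Zheng (2026) give evaluation or optimization guarantees from trajectories with linear values and assumed coverage. Our veto class reverses the replacement class of Anonymous (2026). Under coverage, a certificate with rare vetoes also estimates $J(e)$. The lower bound of Jia et al. (2024) therefore shows that realizing only the target would not suffice. Our corridor adapts their hidden-state construction and the planted subsets of Foster et al. (2022).

**Intervals and weight learning.** Thomas et al. (2015) obtain confidence bounds by trajectory importance sampling. Jiang & Huang (2020) give intervals from value and weight classes. Q-MMR (Li & Jiang, 2026) is closest to our estimator: it matches moments recursively and gives a certificate that depends on the learned weights. These methods keep the target fixed, whereas our vetoes bound the weights in advance. Huang et al. (2023) propagate clipped occupancies using density features, and van der Laan & Kallus (2026) model the occupancy ratio. We assume no model of occupancies.

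**Fallback and abstention.** Shields are usually derived from an abstraction of the dynamics (Alshiekh et al., 2018). Laroche et al. (2019) revert to a baseline on low-count pairs, and Liu et al. (2020) filter backups using a density estimate. Changing the estimand to obtain reliable inference goes back at least to trimming (Crump et al., 2009). Goldwasser et al. (2020) use abstention under covariate shift, with unlabeled test examples that are unavailable here.

Xie et al. (2021) compete with covered members of a policy class under Bellman completeness. Corollary 3.3 does so without completeness by allowing vetoes. Our optimization combines approachability (Blackwell, 1956), the product update of Cesa-Bianchi et al. (2007), and threshold weights like those in the hard-core lemma (Impagliazzo, 1995).

**Scope and further questions.** The certificate concerns the expected return of the vetoed policy. It relies on realizability, which we do not test, and an uncovered target may be vetoed often. We have not matched the horizon or entropy factors. A polynomial-time linear algorithm attaining the count of Corollary 3.2 is also left open.

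## A BALANCE AND THE ERROR BOUND

This appendix proves Theorem 3.1. Write

$$K=K_H\le\frac{2H}{\alpha},\qquad\rho=\kappa K=\frac{\gamma}{40H},\qquad r=1+5\rho,\qquad\xi=\frac{2K\Lambda}{\rho n}.$$

These choices give

$$r^{H+1}\le\exp(\gamma/4)\le1+\gamma/2\le\tfrac32,\qquad3H\xi\le\zeta\le1.\tag{6}$$

Throughout, $\mathsf{In}_h$ and $\mathsf{Out}_h$ refer to the output policy and weights.

### A.1 Population balance at one stage

Fix $h$ and condition on $D_1,\dots,D_{h-1}$. This fixes $w_{h-1}$, which takes values in $[0,K_{h-1}]$ by construction.

There are at most $2M+3$ multipliers. In round $j$, each is multiplied by $1+\kappa(x_j-y_j)$, where

$$(x_j,y_j)=\begin{cases}(X(f),Y(f))&\text{for }a_f^+,\\(Y(f),X(f))&\text{for }a_f^-,\\(\lambda_j(S,A)/\alpha,\ u)&\text{for }\tau.\end{cases}$$

All these entries lie in $[0,K]$, so the multipliers stay positive. Their sum changes by $\kappa[X(g_j)-Y(g_j)+\tau Z]$, which is nonpositive by Lemma 2.1. Consequently each multiplier satisfies, on every dataset,

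$$\prod_{j=1}^n[1+\kappa(x_j-y_j)]\le2M+3.\tag{7}$$

Let $\mathbb E_j$ also condition on the first $j-1$ trajectories of $D_h$. We have $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, and $(x_j-y_j)^2\le K(x_j+y_j)$. Therefore

$$\mathbb E_j\frac1{1+\kappa(x_j-y_j)}\le\exp\big(-\kappa\,\mathbb E_j[x_j-y_j-2\rho(x_j+y_j)]\big).$$

Put $\bar x=n^{-1}\sum_j\mathbb E_jx_j$ and define $\bar y$ likewise. By iterated conditioning,

$$\mathbb E\left[\frac{\exp\big(\kappa n[\bar x-\bar y-2\rho(\bar x+\bar y)]\big)}{\prod_j[1+\kappa(x_j-y_j)]}\right]\le1.$$

Apply (7) and Markov's inequality. Except with probability $\delta/[2H(2M+3)]$,

$$\bar x-\bar y-2\rho(\bar x+\bar y)\le\Lambda/(\kappa n)=\xi/2.$$

Since $\rho\le1/10$, this implies $\bar x\le r\bar y+\xi$.

The functions $\lambda_j$ and $\omega_j$ are fixed under $\mathbb E_j$. The action $A_h^j$ has law $b_h(\cdot\mid S_h^j)$ given its trajectory's past. Moreover, (3) is affine in $\lambda$ and $\omega$. Thus the averaged conditional means of $X(f)$, $Y(f)$ and $\lambda_j(S,A)$ are exactly $\mathsf{In}_h(f)$, $\mathsf{Out}_h(f)$ and $\mathbb E_{\mu_h}\widehat\lambda_h$.

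Write $m_h=\mathbb E_{\mu_h}w_h$ and $m_0=1$. Take a union bound over multipliers and stages. With probability at least $1-\delta/2$, for all $h$ and $f\in\mathcal T_h$,

$$\mathsf{In}_h(f)\le r\,\mathsf{Out}_h(f)+\xi,\qquad\mathsf{Out}_h(f)\le r\,\mathsf{In}_h(f)+\xi,\tag{8}$$

$$\mathbb E_{\mu_h}\widehat\lambda_h/\alpha\le rm_{h-1}+\xi.\tag{9}$$

By linearity, (8) extends to $\operatorname{conv}\mathcal T_h$. We work on this event from now on.

### A.2 Total weight and veto probability

Taking $f=1$ in (8) gives $m_h\le rm_{h-1}+\xi$. Induction, (9) and (6) yield

$$\max\{m_h,\ \mathbb E_{\mu_h}\widehat\lambda_h/\alpha\}\le r^h(1+h\xi)\le\tfrac32\cdot\tfrac43=2.\tag{10}$$

Couple a deployed episode to a target episode until the first veto. Then

$$p_{\rm veto}=\mathbb E_e\Big[1-\prod_h\big(1-\widehat\lambda_h(S_h,A_h)\big)\Big]\le U_e(C)+\sum_h\mathbb E_{\nu_h^e}\big[\widehat\lambda_h\mathbf 1\{\nu_h^e\le C\mu_h\}\big].$$

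Each summand is at most $C\,\mathbb E_{\mu_h}\widehat\lambda_h\le2C\alpha$. This proves (5).

### A.3 The value certificate

Let $\eta_h$ be the sup-norm distance from $q_h^{\widehat\pi}$ to $\operatorname{conv}\mathcal F_h$. Put $I_h=\mathsf{In}_h(q_h^{\widehat\pi})$ and $I_{H+1}=0$. Apply (8) to a nearest function divided by $V$. By (10), replacing that function with $q_h^{\widehat\pi}$ changes either functional by at most $2\eta_h$. Using $r\le3/2$ and (1), we obtain

$$I_h\le r(W_h+I_{h+1})+t_h,\qquad W_h+I_{h+1}\le rI_h+t_h,$$

where $t_h=V\xi+5\eta_h$. Write $W=\sum_hW_h$ and $t=\sum_ht_h$. All terms are nonnegative and $I_1=J(\widehat\pi)$. Unrolling the two inequalities gives

$$J(\widehat\pi)\le r^H(W+t),\qquad W\le r^H(J(\widehat\pi)+t).\tag{11}$$

Given the weights, $\widehat J$ averages $n$ iid variables $T\in[0,HK]$ with mean $W$. By convexity,

$$\log\mathbb E\exp(\pm\rho T/(HK))\le(\exp(\pm\rho)-1)W/(HK).$$

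Both $(\exp(\rho)-1)/\rho$ and $\rho/(1-\exp(-\rho))$ are at most $1+\rho$. Also $\log(4/\delta)\le\Lambda$. Two Chernoff bounds therefore show that, with probability at least $1-\delta/2$,

$$\widehat J\le rW+H\xi,\qquad W\le r\widehat J+H\xi.$$

Combine these with (11). Whichever of $\widehat J$ and $J(\widehat\pi)$ is larger,

$$\max\{\widehat J,J(\widehat\pi)\}\le r^{H+1}\big(\min\{\widehat J,J(\widehat\pi)\}+t+H\xi\big).$$

Finally, $t+H\xi\le2VH\xi+5\operatorname{err}(\widehat\pi)$. Equation (6) now gives (4). □

## B EXPLICIT COUNTS AND VARIANTS

### B.1 Proofs of the corollaries

*Corollary 3.2.* The stated choices give $\zeta\le\varepsilon/(4V)$. The three terms in (4) are then at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. Equation (5) gives the veto bound. In the coupling of Section A.2, rewards agree before the first veto. Conditional on the history at that veto, both expected remaining returns lie in $[0,V]$. Hence $|J(\widehat\pi)-J(e)|\le Vp_{\rm veto}$. □

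*Corollary 3.3.* Run Algorithm 1 for each target on the same data. Estimate $J(b)$ by the mean return in $D_0$, which is $\varepsilon$-accurate at the required confidence by Hoeffding's inequality. By a union bound, all conclusions of Corollary 3.2 and this estimate hold together. The policy with the largest estimate is within $2\varepsilon$ of the best of these policies. □

*Corollary 3.4.* Since $g_j(S,a_j(S))\le g_j(S,A)$, Lemma 2.1 is unchanged. The deployed kernel is the average of the $n$ round kernels, so the conditional means of $X(f)$ again average to $\mathsf{In}_h(f)$. This identification no longer uses the conditional law of the logged action. No other step in Section A uses the logger's Markov property. □

### B.2 Proof of Proposition 3.5

At stage $h$, put $\psi=(\phi_h,1)$ and apply $X$ and $Y$ coordinatewise. Replace the multipliers by

$$G_j=\sum_{i<j}[X_i(\psi)-Y_i(\psi)],\qquad g_j=G_j^\top\psi,\qquad\tau_j=\Big(\sum_{i<j}Z_i\Big)_+.$$

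The vector $z_j=(X_j(\psi)-Y_j(\psi),Z_j)$ has squared norm at most $6K^2$. Lemma 2.1 says that $\langle(G_j,\tau_j),z_j\rangle\le0$. Since $(x+y)_+^2\le(x_++y)^2$, it follows that

$$\|G_{n+1}\|^2+\tau_{n+1}^2\le6K^2n.$$

A Hilbert-space martingale with $n$ increments of norm at most $D$ exceeds norm $x$ with probability at most $2\exp(-x^2/(2nD^2))$ (Pinelis, 1994). Apply this to $z_j-\mathbb E_jz_j$ with $D=2\sqrt6K$. Set $\xi'=10K\sqrt{\log(4H/\delta)/n}$. With probability at least $1-\delta/2$, at every stage,

$$\|\mathsf{In}_h(\psi)-\mathsf{Out}_h(\psi)\|\le\xi',\qquad\mathbb E_{\mu_h}\widehat\lambda_h/\alpha\le m_{h-1}+\xi'.$$

The assumed count ensures $2HB\xi'\le\varepsilon\le1$. The constant coordinate gives $m_h\le1+h\xi'$. Hence $\mathbb E_{\mu_h}\widehat\lambda_h\le2\alpha$, and (5) follows as in Section A.2.

Equation (1) gives $|J(\widehat\pi)-W|\le HB\xi'$. Hoeffding's inequality gives $|\widehat J-W|\le H\xi'$ with probability at least $1-\delta/2$. The total error is at most $\varepsilon$.

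Evaluating a weight costs $O(nd)$ operations, and the rest of a round costs $O(|\mathcal A|d)$. Each is done $O(Hn)$ times. □

## C LOWER-BOUND CONSTRUCTIONS

### C.1 A corridor followed by a lock

Actions are $0$ and $1$. The logger is uniform and the target always chooses $1$. The root is followed by $m\ge1$ corridor stages, each with $s$ states for an even integer $s$. Then come $k\ge1$ lock stages with states *open* and *closed*. The lock stays open only if it is open and action $1$ is taken.

Rewards are zero before the last lock stage. There the reward is Bernoulli, with mean $1/2-\Delta$ at $(\text{open},1)$ and mean $1/2$ elsewhere. The features are $(1,\mathbf 1\{\text{open},\,a=1\})$ in the lock and $(1,0)$ earlier.

**Visible models.** In $\mathcal M_\Delta$, where $0\le\Delta\le1/2$, corridor states are independent and uniform. The lock starts open with probability $1/2$, independently of the past.

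For a Markov policy, action values before the lock are constant within each layer. In the lock they equal $1/2$ except at $(\text{open},1)$, where they lie in $[1/2-\Delta,1/2]$. The instance is therefore realizable.

**Hidden models.** Let $\sigma$ mark half the states of each corridor layer. The model $\mathcal M^\sigma$ has $\Delta=0$. A corridor state is drawn by first choosing whether it is marked and then choosing uniformly from that half.

The first corridor state is marked with probability $2\beta$. In the corridor, action $1$ passes on the current mark, and action $0$ replaces it by a fair coin. After the last corridor action, the lock starts open exactly when the resulting mark is on. Every action value equals $1/2$, so this instance is realizable too.

**Coverage.** Under the target, the mark is on with probability $2\beta$. Under the logger, after $i$ corridor actions, that probability is

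$$p_i=2^{-i}\cdot2\beta+(1-2^{-i})/2\in[2\beta,1/2],$$

and $p_m\ge1/4$. Occupancy ratios at the root, in the corridor and at closed states are thus at most four. Each pair $(\text{open},1)$ has target mass $2\beta$ and logger mass at least $2^{-k-2}$. Hence every hidden model satisfies

$$C_e\le\max\{4,\ 8\beta2^k\}.\tag{12}$$

### C.2 Indistinguishability

Draw $\sigma$ uniformly. Then draw $N$ logged episodes and one target episode in $\mathcal M^\sigma$. The joint law of their actions, marks, lock states and rewards does not depend on $\sigma$.

Condition on these variables. A corridor state is repeated within some layer with probability at most $m(N+1)^2/s$. Given no repetition, symmetry makes the states in each layer a uniform tuple of distinct elements, independently across layers. Independent uniform states have the same two properties.

The joint law is therefore within total variation

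$$\iota=2m(N+1)^2/s$$

of an ideal law in which corridor states are uniform and independent of everything else. Under the ideal law, the target episode is independent of the logs. Let $Q$ be the ideal law of the logs, and let $Q_\Delta$ be their law in $\mathcal M_\Delta$.

A single corridor action $0$ makes the final mark fair. Thus $\operatorname{TV}(Q,Q_0)\le N2^{-m}$.

In a visible model, the logger reaches the final pair $(\text{open},1)$ with probability $2^{-k-1}$. The relative entropy of $\operatorname{Bernoulli}(1/2-\Delta)$ with respect to $\operatorname{Bernoulli}(1/2)$ is at most $4\Delta^2$. Pinsker's inequality and the triangle inequality give

$$\operatorname{TV}(Q,Q_\Delta)\le N2^{-m}+\Delta\sqrt{N2^{-k}}.\tag{13}$$

Any internal randomness of the certifier can be appended to these laws without changing the bounds.

### C.3 Proof of Proposition 5.1

We may assume $\beta>0$, since a certifier for $\beta=0$ works for every positive $\beta$. Choose

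$$k=\min\Big\{\Big\lfloor\log_2\frac{C}{8\beta}\Big\rfloor,\Big\lfloor\frac{H-1}2\Big\rfloor\Big\}\ge1,\qquad m=H-1-k,\qquad\Delta=20\varepsilon.$$

By (12), every hidden model has $C_e\le C$.

Let $\mathcal B$ be the event that an episode uses only action $1$ and its lock starts open. Let $z(\widehat\pi)$ be the probability that $\widehat\pi$ chooses only action $1$ when shown the root, independent uniform corridor states and open lock states. Put $\mathcal G=\{L\ge1/2-\varepsilon\}$.

In a hidden model, every policy has value $1/2$, and $\mathbb P_e(\mathcal B)=2\beta$. With probability at least $0.9$, the event $\mathcal G$ holds and $\mathbb P_{\widehat\pi}(\mathcal B)\ge\beta$. Consequently

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathbb P_{\widehat\pi}(\mathcal B)]\ge0.9\beta.$$

The probability $\mathbb P_{\widehat\pi}(\mathcal B)$ is the mean, over a target episode, of $\mathbf 1_{\mathcal B}\prod_h\widehat\pi(1\mid\text{history at }h)$. Under the ideal law this mean is $2\beta z(\widehat\pi)$. Averaging over $\sigma$ and using Section C.2 gives

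$$\mathbb E_Q[\mathbf 1_{\mathcal G}\,z(\widehat\pi)]\ge0.45-\iota/(2\beta).$$

In $\mathcal M_\Delta$, we have $J(\widehat\pi)\le1/2-\Delta z(\widehat\pi)/2$. On $\mathcal G\cap\{L\le J(\widehat\pi)\}$, this forces $z(\widehat\pi)\le0.1$. Validity therefore gives

$$\mathbb E_{Q_\Delta}[\mathbf 1_{\mathcal G}\,z(\widehat\pi)]\le0.2.$$

Subtract, apply (13), and let $s\to\infty$:

$$N2^{-m}+20\varepsilon\sqrt{N2^{-k}}\ge1/4.$$

Thus $N\ge2^m/8$ or $N\ge2^k/(160\varepsilon)^2$. We have $m\ge(H-1)/2$ and $2^k\ge\min\{C/(16\beta),2^{H/2-1}\}$. Either case proves the claim. □

### C.4 Proof of Proposition 5.2

Append one stage with a single state, reward equal to the action, and features $(1,a)$. This adds a policy-dependent constant in $[0,1]$ to all earlier action values, so both families remain realizable. Take $\beta=0$, $\Delta=1/2$, and $m+k=H-2$ with $m,k\ge\lfloor H/2\rfloor-1$.

Every hidden model has $C_e\le4$ and $J(e)=3/2$. There the certifier returns $L\ge11/8$ with probability at least $0.9$.

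Now run any takeover policy in $\mathcal M_{1/2}$. Let $\mathcal C$ be the event that it takes the final pair $(\text{open},1)$. Let $\mathcal D$ be the event that the logger chooses the action at the appended stage. Its value is

$$\tfrac32-\tfrac12\mathbb P(\mathcal C)-\tfrac12\mathbb P(\mathcal D).$$

If the lock starts open and no takeover occurs, then $\mathcal C$ holds. Hence $\mathbb P(\mathcal C)+\mathbb P(\mathcal D)\ge1/2$, and the value is at most $5/4$. Validity gives $\mathbb P\{L\ge11/8\}\le0.1$ in this model.

The appended stage has the same logged law in all models, so (13) still applies. Letting $s\to\infty$ yields

$$N2^{-m}+\tfrac12\sqrt{N2^{-k}}\ge0.8,$$

and therefore $N\ge c\,2^{H/2}$. □
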